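# Uniform Performance Bounds of Model Predictive Control for Unconstrained and Constrained Linear Quadratic Problems at Null Controllable States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the infinite horizon suboptimality of model predictive control (MPC) for linear quadratic problems whose terminal ingredients satisfy the usual decrease condition. Suppose that the initial state can be steered to the origin in $N$ steps, at a cost exceeding the optimal cost by $\Delta$. For a system of order $n$ without constraints, MPC with horizon $qN$ loses at most $\pi^2n^2\Delta/(4q)$, independently of the system matrices, the weights and the terminal cost. For $N=1$, the order $\min\{1,n^2/q\}$ is attained. Under compact convex constraints with the origin in their interior, the loss is at most $\Delta/q$ times a polylogarithmic function of $q$ that depends only on $n$ and on the asymmetry of the constraints. Examples show that the exponent of $q$ is optimal, that the asymmetry cannot be omitted, and that this function cannot be a polynomial in $n$ and $\log q$.

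## 1. Introduction

Model predictive control (MPC) replaces an infinite horizon problem by a sequence of problems with $\ell$ stages, each closed by a terminal cost and a terminal constraint. A decrease condition on these terminal ingredients ensures stability (Mayne et al., 2000). It also leaves the designer much freedom, and one would like to know how much performance this freedom can cost.

Li et al. (2022) studied this question for linear quadratic regulation (LQR). Let $K$ be a terminal matrix satisfying the decrease condition, $K_{\tilde L}$ the cost matrix of MPC, $K^*$ the optimal cost matrix, and $D$ the optimal closed-loop matrix. They proved that

$$\|K_{\tilde L}-K^*\|\le\alpha\beta_\ell\|K-K^*\|,\qquad \|K_{\tilde L}-K^*\|\le\gamma\beta_\ell^2\|K-K^*\|^2, \tag{1}$$

where $\alpha=\min\{\|D\|^2,1\}$, $\beta_\ell=\min\{\|D^{\ell-1}\|^2,1\}$, and $\gamma$ depends on $K$ and $\ell$. For constrained problems with terminal function $J$, they showed that the MPC policy $\tilde\mu$ satisfies

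$$J_{\tilde\mu}(x)-J^*(x)\le J(x^*_\ell)-J^*(x^*_\ell), \tag{2}$$

where $x_\ell^*$ lies on the optimal trajectory. Their experiments suggest that large terminal costs do little harm. Yet (1) grows without limit with $K$, and (2) is infinite when $x^*_\ell$ misses the terminal set. Both can also decay arbitrarily slowly in $\ell$.

Here we obtain rates that depend neither on the terminal ingredients nor on the speed of the optimal closed loop. The cost scale is set by a single number: the excess cost of steering the given state to the origin in $N$ steps.

The other bounds known to us have rates that depend on the problem. Shi et al. (2023) obtain a quadratic bound of the type (1) that allows model errors. It requires a positive definite state weight and a smallness condition. Grimm et al. (2005), Grüne and Rantzer (2008), and Köhler et al. (2023) treat nonlinear systems through cost controllability and detectability constants. Keerthi and Gilbert (1988) prove convergence under a terminal equality constraint, and the finite impulse response approximations of Anderson et al. (2019) converge at the rate of the optimal closed loop. Couthures et al. (2026) compute worst cases over norm-bounded classes of plants, for criteria other than the infinite horizon loss.

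Our unconstrained analysis borrows from approximation theory. The polynomials in Lemma 2 go back to Halász and to Lachance et al. (1979). Kós (2008) and Denisov used such polynomials in inequalities for exponential sums, and our constant $\pi^2n^2/4$ is the square of the one in Erdélyi (2016, eq. (1.5)). A qualitative relative in control is null controllability with vanishing energy (Priola and Zabczyk, 2003). The polynomial construction does not preserve constraints, and most of our effort goes into that case.

Our contributions, all under the decrease condition, are the following.

1. For unconstrained LQR at null controllable states, we prove a uniform rate $n^2/q$, where $q=\lfloor\ell/N\rfloor$. We also show that $\gamma$ in (1) can be chosen independently of $K$ and $\ell$.
2. For compact convex constraints with the origin in their interior, we prove at such states the rate $1/q$ up to logarithms. The constants depend only on $n$ and on the asymmetry of the constraints.
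3. We give closed-loop lower bounds. They show that the exponent of $q$ is optimal, and that constraints can make the required horizon superpolynomial in the dimension and the inverse accuracy.

## 2. Uniform Bounds for the Linear Quadratic Problem

### 2.1 Preliminaries

Let $x_{k+1}=Ax_k+Bu_k$ with $x_k\in\mathbb R^n$, and let the stage cost be $x_k'Qx_k+u_k'Ru_k$. Throughout the paper, $R>0$, $Q\ge0$, $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable. The operator

$$F(K)=A'\big(K-KB(B'KB+R)^{-1}B'K\big)A+Q$$

has a unique positive semidefinite fixed point $K^*$, and the optimal cost is $J^*(x)=x'K^*x$. We write

$$H=R+B'K^*B,\qquad L^*=-H^{-1}B'K^*A,\qquad D=A+BL^*,$$

and $\|v\|_H^2=v'Hv$. The spectral radius $\rho$ of $D$ is less than one. In terms of $v_k=u_k-L^*x_k$, the dynamics read $x_{k+1}=Dx_k+Bv_k$. Completing squares gives

$$\sum_{k<t}(x_k'Qx_k+u_k'Ru_k)+x_t'K^*x_t=x_0'K^*x_0+\sum_{k<t}\|v_k\|_H^2. \tag{3}$$

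### 2.2 Region of Decreasing and Deadbeat Gap

The region of decreasing is $\mathcal D=\{K\ge0\mid F(K)\le K\}$. By Li et al. (2022, Props. 2 and 4), every $K\in\mathcal D$ satisfies

$$K^*\le F^j(K)\in\mathcal D\quad(j\ge0),\qquad \|F^{\ell-1}(K)-K^*\|\le\beta_\ell\|K-K^*\|. \tag{4}$$

MPC minimizes the sum of $\ell$ stage costs and $x_\ell'Kx_\ell$, and applies the first control. This defines a policy $\tilde\mu(x)=\tilde Lx$ with infinite horizon cost $J_{\tilde\mu}(x)=x'K_{\tilde L}x$.

Let $V_N(x)$ be the least cost of steering $x$ to the origin in $N$ steps. When it is finite, we call

$$\Delta_N(x)=V_N(x)-J^*(x)$$

the *deadbeat gap*. It is nonincreasing in $N$ and does not involve $K$. By (3), it is the least value of $\sum_{k<N}\|v_k\|_H^2$ subject to $x_0=x$ and $x_N=0$.

**Lemma 1.** If $K\in\mathcal D$, then $J_{\tilde\mu}(x)\le x'F^\ell(K)x\le V_\ell(x)$.

*Proof.* The first inequality is the standard monotonicity bound, used also by Li et al. (2022). Since $F^{\ell-1}(K)\ge F^\ell(K)$, the nonnegative function $x'F^\ell(K)x$ drops by at least the stage cost at each closed-loop step. Summing gives the claim. For the second inequality, note that any sequence with $x_\ell=0$ is a candidate in the MPC problem. ∎

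### 2.3 Performance Bound via Extremal Polynomials

The next lemma is essentially known. For $n=1$, its value of $p_0$ is the optimum found by Lachance et al. (1979). We include a short proof, using the product of rotations familiar from the quantum Zeno effect.

**Lemma 2.** Let $\Phi$ be a real square matrix of size at most $n$ and spectral radius at most one. Let $r\ge1$ be an integer and $M=n(r-1)$. There is a real polynomial $P(z)=\sum_{j=0}^Mp_jz^j$ such that

$$|P(z)|\le1\ \text{ for }|z|\le1,\qquad p_0=\cos^{nr}\frac{\pi}{2r},\qquad \sum_{j=0}^Mp_j\Phi^{M-j}=0.$$

*Proof.* Let $\Theta$ be the planar rotation by $\pi/(2r)$, and let $P_0(z)$ be the $(1,1)$ entry of $\Theta\,(\operatorname{diag}(1,z)\Theta)^{r-1}$. This polynomial has degree at most $r-1$ and modulus at most one on the unit disc. Moreover, $P_0(0)=\cos^r(\pi/2r)$ and $P_0(1)=\cos(\pi/2)=0$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Phi$, padded with zeros. Then $P(z)=\prod_iP_0(\lambda_iz)$ is real and has the first two properties. The polynomial $z^{r-1}P_0(\lambda_i/z)$ takes the value $\lambda_i^{r-1}P_0(1)=0$ at $z=\lambda_i$. Hence $\prod_i(z-\lambda_i)$ divides $\sum_jp_jz^{M-j}$, and the Cayley–Hamilton theorem gives the third property. ∎

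**Proposition 3.** Let $K\in\mathcal D$, $V_N(x)<\infty$, and $q=\lfloor\ell/N\rfloor\ge1$. Then

$$J_{\tilde\mu}(x)-J^*(x)\le\min\Big\{1,\frac{\pi^2n^2}{4q}\Big\}\,\Delta_N(x). \tag{5}$$

*Proof.* Apply Lemma 2 with $\Phi=D^N$ and $r=\lceil q/n\rceil$, so that $M+1\le q$. Let $v=(v_0,\dots,v_{N-1})$ attain $\Delta_N(x)$. Applied from the origin, $v$ produces the state $-\Phi x$.

Starting from $x$, apply the $M+1$ input blocks

$$(1-p_0^2)v,\quad -p_0p_1v,\quad\dots,\quad -p_0p_Mv.$$

The final state is

$$\Phi^{M+1}x-(1-p_0^2)\Phi^{M+1}x+p_0\sum_{j=1}^Mp_j\Phi^{M-j+1}x=p_0\sum_{j=0}^Mp_j\Phi^{M-j}\,\Phi x=0.$$

Parseval's identity gives $\sum_jp_j^2\le1$. Therefore

$$\Delta_\ell(x)\le\big((1-p_0^2)^2+p_0^2(1-p_0^2)\big)\Delta_N(x)=(1-p_0^2)\Delta_N(x).$$

By Bernoulli's inequality, $1-p_0^2\le nr\sin^2(\pi/2r)\le\pi^2n/(4r)\le\pi^2n^2/(4q)$. Lemma 1 completes the proof. ∎

**Remark 4.** A horizon of $N\lceil\pi^2n^2/(4\epsilon)\rceil$ thus guarantees a loss of at most $\epsilon\Delta_N(x)$ for every $K\in\mathcal D$. If $(A,B)$ is controllable, one may take $N=n$ for all $x$. For a fixed problem, (1) can be smaller than (5), and the two may be used together.

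### 2.4 Performance Bounds via Newton Step Interpretation

The second bound in (1) can also be made uniform in $K$. The following lemma is a time-domain form of the return difference inequality, applied to the fake algebraic Riccati equation (cf. Bitmead and Gevers, 1991).

**Lemma 5.** Let $K\in\mathcal D$ and $E=F^{\ell-1}(K)-K^*$. Then

$$K_{\tilde L}-K^*\le\sum_{k\ge1}(D^k)'EBH^{-1}B'ED^k.$$

*Proof.* Put $\bar H=H+B'EB$ and $G=\tilde L-L^*=-\bar H^{-1}B'ED$. For all $\xi$ and $v$, completing the square and using (4) gives

$$\|v\|_H^2+(D\xi+Bv)'E(D\xi+Bv)=\xi'(F^\ell(K)-K^*)\xi+\|v-G\xi\|_{\bar H}^2\le\xi'E\xi+\|v-G\xi\|^2_{\bar H}.$$

Let $x_k$ be the MPC trajectory from $x$. Take $\xi=x_k-D^kx$ and $v=Gx_k$, so that $D\xi+Bv=x_{k+1}-D^{k+1}x$. Since $\xi=0$ for $k=0$ and $E\ge0$, summation yields

$$\sum_{k\ge0}\|Gx_k\|_H^2\le\sum_{k\ge0}\|GD^kx\|^2_{\bar H}.$$

The left side is at least $J_{\tilde\mu}(x)-J^*(x)$, by (3). On the right side, use $\bar H\ge H$. ∎

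For $k\ge n$, define $b_k=\sum_{i=0}^{n-1}\binom ki\rho^{k-i}(1+\rho)^i$.

**Proposition 6.** Let $K\in\mathcal D$.

(a) The second bound in (1) holds with $\gamma=\|BH^{-1}B'\|\sum_{k\ge1}\|D^k\|^2$.

(b) If $V_N(x)<\infty$ and $\ell\ge N+n$, then

$$J_{\tilde\mu}(x)-J^*(x)\le b_{\ell-1}^2\Big(\sum_{k\ge\ell-N}b_k^2\Big)\Delta_N(x).$$

*Proof.* Part (a) follows from Lemma 5 and (4).

For (b), let $r_k$ be the remainder of $z^k$ modulo the characteristic polynomial $\prod_j(z-\lambda_j)$ of $D$. Newton's interpolation formula gives

$$r_k(z)=\sum_{i=0}^{n-1}h_{k-i}(\lambda_1,\dots,\lambda_{i+1})\prod_{j\le i}(z-\lambda_j),$$

where $h_{k-i}$ is the sum of all $\binom ki$ monomials of degree $k-i$. So the absolute values of the coefficients of $r_k$ sum to at most $b_k$.

Suppose that $\zeta$ is reached from the origin in $s$ steps with energy $\sum\|v_i\|_H^2=c$. By superposing delayed copies of this input, $D^k\zeta=r_k(D)\zeta$ is reached in any number of steps that is at least $s+n-1$, with energy at most $b_k^2c$. Taking $\zeta=-Bv$, and then $\zeta=-D^Nx$, we obtain

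$$\Delta_{\ell-1}(Bv)\le b_{\ell-1}^2\|v\|_H^2,\qquad \Delta_{\ell-1}(D^kx)\le b_{\ell-1+k-N}^2\,\Delta_N(x)\quad(k\ge1).$$

Lemma 1 gives $\xi'E\xi\le\Delta_{\ell-1}(\xi)$. The first estimate thus implies $B'EB\le b_{\ell-1}^2H$, and hence $EBH^{-1}B'E\le b_{\ell-1}^2E$. Insert this in Lemma 5 and apply the second estimate. ∎

The factor in (b) is $O(\ell^{4n-4}\rho^{4\ell})$, with a constant depending only on $n$, $N$ and $\rho$. It keeps the Newton exponent, and involves neither $K$ nor the conditioning of $D$.

## 3. Uniform Bounds for Constrained Problems

We now require $x_k\in\hat X$ and $u_k\in U$, where both sets are compact and convex and have the origin as an interior point. The functions $J^*$, $V_N$ and $\Delta_N$ henceforth refer to the constrained problem. Let $\delta_{\hat X}$ be zero on $\hat X$ and infinite elsewhere. For $J:\mathbb R^n\to[0,\infty]$, define

$$(TJ)(x)=\inf_{u\in U}\{x'Qx+u'Ru+\delta_{\hat X}(x)+J(Ax+Bu)\}.$$

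The MPC policy $\tilde\mu$ attains the infimum in $T(T^{\ell-1}J)$, which we assume to be possible. The terminal function is required to satisfy

$$TJ\le J,\qquad J(0)=0. \tag{6}$$

This covers $J(x)=x'Kx+\delta_S(x)$ in the region of decreasing of Li et al. (2022), with $0\in S$. The proof of Lemma 1 gives $J_{\tilde\mu}\le T^\ell J\le V_\ell$, so that

$$J_{\tilde\mu}(x)-J^*(x)\le\Delta_\ell(x). \tag{7}$$

Put $C=\hat X\times U$. Its *asymmetry* is the least $\sigma\ge1$ with $-C\subset\sigma C$. It is finite, and equals one for symmetric constraints. For $w=(x,u)$, let $|w|^2=x'Qx+u'Ru$, and let $[w]$ be the norm with unit ball $C\cap(-C)$. Then $[w]\le\sigma$ on $C$.

A *trajectory* is a sequence $z_k=(x_k,u_k)$ that obeys the dynamics. It is *admissible* if every $z_k$ lies in $C$, and its cost is $\|z\|^2=\sum_k|z_k|^2$.

Suppose that $V_N(x)<\infty$. By compactness and lower semicontinuity, there are admissible trajectories $z^*$ and $y$ attaining $J^*(x)$ and $V_N(x)$, with $y_k=0$ for $k\ge N$. Optimality of $z^*$ on the segment towards $y$ gives $\langle z^*,y-z^*\rangle\ge0$. Hence

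$$\|z^*-y\|^2\le\Delta_N(x). \tag{8}$$

### 3.1 Performance Bound via Separation of Time Scales

The following is our main result. Its proof is in Appendices A and B.

**Proposition 7.** Let $J$ satisfy (6), let $V_N(x)<\infty$, and let $q=\lfloor\ell/N\rfloor\ge1$. Then

$$J_{\tilde\mu}(x)-J^*(x)\le\frac{\big(200\,\sigma n^3\log_2^2(2q)\big)^{2n+4}}{q}\,\Delta_N(x). \tag{9}$$

The proof considers $n+1$ widely separated time windows. Because the state space has dimension $n$, the states of $z^*-y$ in one of these windows are combinations of much earlier states and small multiples of later ones. In that window the optimal trajectory can be faded out, with corrections small enough to respect the constraints.

**Remark 8.** The factor in (9) does not involve $A$, $B$, $Q$, $R$, the terminal ingredients, the number of inputs, or the distance from $x$ to the boundary of the feasible region. If $(A,B)$ is controllable, every $x$ with $J^*(x)<\infty$ has $V_N(x)<\infty$ for some $N$. Indeed, the optimal trajectory tends to the origin by detectability, and a deadbeat feedback is admissible near the origin.

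### 3.2 Performance Bound with Data Dependent Constants

The constants in (9) are far too large for tuning. If the constants may depend on the problem data, a simpler fade-out removes the logarithms, and the bound remains uniform in $J$.

Let $(A,B)$ be controllable, and choose $L_0$ such that $D_0=A+BL_0$ is nilpotent. Put $w_i(\xi)=(D_0^i\xi,L_0D_0^i\xi)$ and

$$\chi=\sum_{i<n}\max_{\xi\in\hat X}\,[w_i(\xi)],\qquad \Gamma=\Big(\sum_{i<n}\max_{\xi\in\hat X}|w_i(\xi)|\Big)^2.$$

**Proposition 9.** Let $(A,B)$ be controllable, let $J$ satisfy (6), let $V_N(x)<\infty$, and let $M=\ell-N-n\ge1$. Then

$$J_{\tilde\mu}(x)-J^*(x)\le\frac{\pi^2}{4M^2}\big((M+n)\Gamma+4\chi^2\Delta_N(x)\big).$$

*Proof.* Let $h=\pi/(2M)$. If $2\chi h\ge1$, the claim follows from (7). Otherwise set $\theta_k=\min\{\pi/2,\ 2\chi h+h\max(k-N,0)\}$, $\phi_k=\cos\theta_k$, and

$$z_k=(1-\phi_0)y_k+\phi_kz_k^*+e_k,\qquad e_k=\sum_{N<t\le k}(\phi_{t-1}-\phi_t)\,w_{k-t}(x_t^*).$$

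This is a trajectory from $x$ that vanishes for $k\ge\ell$. For $t\le k$ we have $0\le\phi_{t-1}-\phi_t\le h\sin\theta_k$. Therefore

$$[e_k]\le\chi h\sin\theta_k\le\tan(\theta_k/2)\sin\theta_k=1-\phi_k,$$

and $z$ is admissible by convexity.

For $N\le k<\ell$, we have $|z_k|\le|z_k^*|\cos\theta_k+h\sqrt\Gamma\sin\theta_k$, so $|z_k|^2\le|z_k^*|^2+h^2\Gamma$. On the first $N$ stages, convexity bounds the excess cost over $z^*$ by $(1-\phi_0)(\Delta_N(x)+\sum_{k\ge N}|z^*_k|^2)$. By (8), this is at most $\theta_0^2\Delta_N(x)=4\chi^2h^2\Delta_N(x)$. Sum over $k$ and use (7). ∎

## 4. Worst-Case Studies

The examples below bound the actual closed-loop loss from below.

### 4.1 Worst-Case Results for LQR

**Example 10 (A slow scalar problem).** Let $A=B=R=1$, $Q=\varepsilon$, and $K=1+\varepsilon\in\mathcal D$. As $\varepsilon\to0$, we have $K^*\to0$, $\tilde L\to-1/(\ell+1)$, and

$$J_{\tilde\mu}(x)-J^*(x)\to\frac{x^2}{2\ell+1},\qquad \Delta_N(x)\to\frac{x^2}N.$$

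The constraints $\hat X=U=S=[-1,1]$ satisfy (6) and change none of these quantities for $|x|\le1$. So the exponent of $q$ in (5) and (9) is optimal. For every fixed $\ell$, the first bound in (1) tends to $1$ and the bound (2) tends to $x^2$. Neither detects any benefit of the horizon in this limit.

**Example 11 (The factor $n^2$).** Let $A$ be the upper Jordan block of size $n$ with eigenvalue one, $B$ the last unit vector, $R=1$, and $Q=\varepsilon I$. Let $K$ be the matrix of the quadratic form $V_n$. It lies in $\mathcal D$ because $V_{n+1}\le V_n$. Appendix C shows that, at $x=A^{-1}B$,

$$\liminf_{\varepsilon\to0}\frac{J_{\tilde\mu}(x)-J^*(x)}{\Delta_1(x)}\ge\frac{n^2-n^{3/2}}{\ell+n^2+n}. \tag{10}$$

With Example 10 for $n=1$, this shows that for $N=1$ no factor below $\frac19\min\{1,n^2/\ell\}$ is possible in (5). It also shows that $\pi^2/4$ cannot be replaced by a constant below one.

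**Example 12 (An uncontrollable mode).** Let $a^+=a+u$, $b^+=b/2$, $Q=I$ and $R=1$, with terminal cost $2(a-cb)^2+c'b^2$. In the quadratic form $K-F(K)$, the coefficient of $a^2$ is $1/3$, and $c'$ contributes only $\frac34c'b^2$. Hence, for every $c$, we have $K\in\mathcal D$ when $c'$ is large.

The first control at $(0,1)$ equals $c$ times a number that depends only on $\ell$. This number is nonzero, since otherwise the optimality conditions would force all predicted controls to vanish, which is not optimal for $c\ne0$. The loss is thus unbounded over $K\in\mathcal D$. Null controllability therefore cannot be dropped from a bound that is uniform in $K$.

### 4.2 Worst-Case Results for Constrained LQR

The next two examples have the state $(a,b,\nu)$ and the dynamics

$$a^+=0,\qquad b^+=a-u,\qquad \nu^+=\Pi\nu+\mathbf e\,u.$$

Here $\mathbf e$ is the first unit vector, and $\Pi$ is a stability matrix that does not increase $\|\cdot\|_1$. The stage cost is $b^2+Ru^2$. The state constraints are $|a|\le1$, $|b|\le2$ and $\|\nu\|_1\le1$. We take $J=\delta_{\{0\}}$ and $x=(1,0,0)$.

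The controls $(0,0)$ show that $\Delta_2(x)\le1$, and the controls $(1,0,0,\dots)$ show that $J^*(x)\le R$. If $u_0$ is the first MPC control, then $b_1=1-u_0$, so

$$J_{\tilde\mu}(x)-J^*(x)\ge(1-u_0)^2-R. \tag{11}$$

**Example 13 (Asymmetry).** Let $\ell\ge2$, let $\nu$ be scalar, and take $\Pi=1-1/(2\ell)$, $U=[-1/(4\ell),1]$ and $R=1/8$. Then $n=3$ and $\sigma=4\ell$. Since $\Pi^{\ell-1}\ge1/2$, the condition $\nu_\ell=0$ forces $u_0\le1/2$. By (11), the loss is at least $\Delta_2(x)/8$. Hence no factor depending only on $n$ and $q$ can tend to zero.

**Example 14 (Symmetric constraints in high dimension).** Fix an integer $p\ge16$, and let $\ell=p^k$ with $k\ge1$, $U=[-1,1]$ and $R=4^{-k}/8$. Appendix D constructs $\Pi$ of size $O(\log^2\ell)$ such that every feasible plan has $u_0\le1-2^{-k-1}$. By (11),

$$J_{\tilde\mu}(x)-J^*(x)\ge\tfrac18\,\ell^{-2/\log_2p}\,\Delta_2(x),\qquad \sigma=1,\qquad n=O(\log^2\ell).$$

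Since $p$ is arbitrary, no factor of the form $c_1(n\log 2q)^{c_2}q^{-c_3}$ with absolute constants $c_i>0$ is valid under symmetric constraints. In particular, (5) does not extend to them.

## 5. Conclusion

At null controllable states, and under the decrease condition, the loss of MPC relative to the deadbeat gap decays at a rate that is uniform over linear quadratic problems of a given order and asymmetry. The rate is $1/q$ without constraints, and $1/q$ up to logarithms with compact convex constraints.

We have not determined whether the logarithms in (9) are needed, nor the best dependence of (9) on $n$ and $\sigma$. The best constant in (5) lies between $1$ and $\pi^2/4$, the same gap that Erdélyi (2016) records for exponential sums.

## References

Anderson, J., Doyle, J.C., Low, S., and Matni, N. (2019). System level synthesis. arXiv:1904.01634.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74(1).

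Bitmead, R.R. and Gevers, M. (1991). Riccati difference and differential equations: Convergence, monotonicity and stability. In *The Riccati Equation*. Springer.

Couthures, A., Bianchin, G., and Hendrickx, J.M. (2026). Performance estimation reveals worst-case limitations of finite-horizon LQR. arXiv:2612.24277.

Erdélyi, T. (2016). Inequalities for exponential sums. arXiv:1602.02315.

Grimm, G., Messina, M.J., Tuna, S.E., and Teel, A.R. (2005). Model predictive control: For want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50(5).

Grüne, L. and Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, 53(9).

Janson, S. (2017). Tail bounds for sums of geometric and exponential variables. arXiv:1709.08157.

Keerthi, S.S. and Gilbert, E.G. (1988). Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations. *J. Optim. Theory Appl.*, 57(2).

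Köhler, J., Zeilinger, M.N., and Grüne, L. (2023). Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs. *IEEE Trans. Automat. Control*, 68. arXiv:2110.11021.

Kós, G. (2008). Two Turán type inequalities. *Acta Math. Hungar.*, 119.

Lachance, M., Saff, E.B., and Varga, R.S. (1979). Inequalities for polynomials with a prescribed zero. *Math. Z.*, 168.

Li, Y., Karapetyan, A., Lygeros, J., Johansson, K.H., and Mårtensson, J. (2022). Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond. arXiv:2211.06187.

Mayne, D.Q., Rawlings, J.B., Rao, C.V., and Scokaert, P.O.M. (2000). Constrained model predictive control: Stability and optimality. *Automatica*, 36(6).

Morris, R. (1978). Counting large numbers of events in small registers. *Comm. ACM*, 21(10).

Priola, E. and Zabczyk, J. (2003). Null controllability with vanishing energy. *SIAM J. Control Optim.*, 42(3).

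Shi, S., Tsiamis, A., and De Schutter, B. (2023). Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control. arXiv:2301.07876.

## Appendix A. A truncation lemma

A constrained optimal trajectory need not satisfy a linear recursion, so Lemma 2 does not apply to it directly. We apply it to a least squares model of the trajectory, written as a compressed shift.

**Lemma 15.** Let $\xi_0=0,\xi_1,\xi_2,\dots$ be a bounded sequence in $\mathbb R^n$, and let $M=n(2n-1)$. There is a real matrix $(a_{ij})_{i,j\ge0}$, whose rows vanish for $i>M$, such that:

(a) $a_{00}=1$, and $a_{0j}=0$ for $j\ge1$;

(b) $\sum_ja_{ij}\xi_{j+1}=\sum_ja_{i+1,j}\xi_j$ for all $i$;

(c) its induced 2-norm is at most $4$, and $\sum_j|a_{ij}|\le5n$ for all $i$.

*Proof.* Let $\theta=\sqrt{M/(M+1)}$. On the space of square summable real sequences, define $\Xi c=\sum_jc_j\theta^j\xi_j$. Let $Z$ be the right shift, $\mathbf e=(1,0,0,\dots)$, and $\Omega$ the orthogonal projection onto $(\ker\Xi)^\perp$. Put $Y=\Omega Z$. Then

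$$\Xi\mathbf e=0,\qquad \Xi Y=\Xi Z,\qquad YY'\le\Omega\le I-\mathbf e\mathbf e'.$$

Telescoping the last inequality gives $\sum_i(Y^i\mathbf e)(Y^i\mathbf e)'\le I$. So the matrix with rows $Y^i\mathbf e$ has norm at most one.

The contraction $Y$ maps into the range of $\Omega$, which has dimension at most $n$. Apply Lemma 2 with $r=2n$ to the restriction of $Y$ to this range. Since $t^{-2}\ln\cos t$ decreases on $(0,\pi/2)$, we have $p_0=\cos^{2n^2}(\pi/4n)\ge1/2$. Define

$$c^{i}=\sum_{j\le i}p_jY^{i-j}\mathbf e\quad(0\le i\le M),\qquad c^i=0\quad(i>M).$$

Then $c^{i+1}=Yc^i+p_{i+1}\mathbf e$ for $i<M$, and $Yc^M=0$. Hence $\Xi Zc^i=\Xi c^{i+1}$ for all $i$.

The matrix with rows $c^i$ arises from the one with rows $Y^i\mathbf e$ by multiplication with a triangular Toeplitz matrix of $P$. As $|P|\le1$ on the unit disc, its norm is at most one.

Set $a_{ij}=\theta^{j-i}c^i_j/p_0$. Properties (a) and (b) follow. Since $\theta^{-M}\le\sqrt3$, the norm of $(a_{ij})$ is at most $2\sqrt3$. By the Cauchy–Schwarz inequality, each absolute row sum is at most $2\sqrt3\,(1-\theta^2)^{-1/2}=2\sqrt{3(M+1)}\le5n$. ∎

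## Appendix B. Proof of Prop. 7

Regard $N$ consecutive stages as a single stage. Then $C$ becomes $C^N$, with the same asymmetry, and $|\cdot|^2$ becomes the cost of the block. Each stage still has an initial and a final state in $\mathbb R^n$ that depend linearly on it. The argument uses nothing else about the stages, so we may take $N=1$. Put

$$\lambda=\log_2(2q),\qquad \Lambda=20\sigma n^2,\qquad \kappa=(10n\lambda^2\Lambda)^2,\qquad \epsilon=\frac{\kappa^{n+2}}{2q}.$$

By (7), it suffices to prove $\Delta_q(x)\le2\epsilon\Delta_1(x)$. This is clear if $\epsilon\ge1/2$ or $\Delta_1(x)=0$. So let $\epsilon<1/2$, and scale the cost so that $\Delta_1(x)=1$.

Let $d=z^*-y$, with states $\xi_k$, and put $d_k=0$ for $k<0$. Then $\xi_0=0$, $[d_k]\le2\sigma$, and $d_k=z_k^*$ for $k\ge1$. By (8), the tails $G_t=\sum_{k\ge t}|d_k|^2$ are at most one.

**Step 1: time scales.** For $j=0,\dots,n$, let $t_j$ be the least power of two with $t_j(\epsilon+G_{t_j})\ge\kappa^{j+1}$. Then $2\le t_0\le\dots\le t_n$. Minimality and the monotonicity of $G_t$ give

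$$\kappa^{j+1}\le t_j(\epsilon+G_{t_j})\le2\kappa^{j+1}. \tag{12}$$

It follows that

$$t_j\le2\kappa^{j-i}t_i\quad(j<i),\qquad t_n\le4q/\kappa. \tag{13}$$

Applying the Cauchy–Schwarz inequality on dyadic intervals, and minimality again, we get

$$\sum_{k<t_j}|d_k|\le1+\sum_{t=1,2,4,\dots,t_j/2}\sqrt{tG_t}\le\lambda\,\kappa^{(j+1)/2}. \tag{14}$$

**Step 2: a finite continuation of $d$.** We construct a trajectory $\bar d$ that agrees with $d$ for $k\le t_n$, vanishes for $k\ge q$, and satisfies

$$[\bar d_k]\le10\sigma n,\qquad \sum_{k\ge t}|\bar d_k|^2\le17(\epsilon+G_t)\quad(t\le t_n). \tag{15}$$

Let $\tau=\lfloor q/(4n^2)\rfloor$, so that $\tau\ge q/(8n^2)>t_n$. For each integer $m\in[\tau,2\tau)$, cut $d$ into blocks $d^{(j)}$ of length $m$. Let $(a^m_{ij})$ be given by Lemma 15 for the sequence $(\xi_{jm})_j$.

By (b), the blocks $\sum_ja^m_{ij}d^{(j)}$, $i=0,1,\dots$, join into a trajectory. By (a), it agrees with $d$ for $k<m$. It vanishes from time $2n^2m\le q$ on. By (c), it satisfies the first bound in (15). Let $\bar d$ be the average of these $\tau$ trajectories.

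For the second bound, split $d$ into its head $(k<t_n)$ and its tail $(k\ge t_n)$, and apply the same block operations to each. By (c), the tail contributes a sequence of norm at most $4\sqrt{G_{t_n}}$.

The head contributes itself and, for each $1\le i<2n^2$, copies delayed by $im$ with weights $a^m_{i0}/\tau$. For fixed $i$, these delays are distinct, and the weights have Euclidean norm at most $4/\sqrt\tau$. By Young's convolution inequality and (14), all the delayed copies together have norm at most

$$8n^2\lambda\sqrt{\kappa^{n+1}/\tau}\le32n^3\lambda\sqrt{\epsilon/\kappa}\le\sqrt\epsilon.$$

Hence $\sum_{k\ge t_n}|\bar d_k|^2\le(4\sqrt{G_{t_n}}+\sqrt\epsilon)^2\le17(\epsilon+G_{t_n})$. Adding $G_t-G_{t_n}$ proves (15).

**Step 3: choice of a window.** The integer intervals $I_j=(t_j/2,t_j]$ are disjoint, by (13). Among the vectors $\Lambda^{-j}\xi_s$ with $s\in I_j$ and $0\le j\le n$, choose a basis of their span with maximal volume. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). Let $\Sigma$ be the set of its times $s$.

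Since $\Sigma$ has at most $n$ elements, some window $I_i$ does not meet it. Cramer's rule and maximality give, for every $t\in I_i$,

$$\xi_t=\sum_{s\in\Sigma}c_{ts}\xi_s,\qquad |c_{ts}|\le\Lambda^{i-j}\quad\text{for }s\in\Sigma\cap I_j. \tag{16}$$

Let $\Sigma^-$ and $\Sigma^+$ be the parts of $\Sigma$ before and after $I_i$. Write $\bar G=\epsilon+G_{t_i}$.

**Step 4: the fade-out.** For $t\in I_i$, define

$$\zeta^t_k=\begin{cases}d_k-\sum_{s\in\Sigma^-}c_{ts}\,d_{k-t+s},&k<t,\\[2pt] \sum_{s\in\Sigma^+}c_{ts}\,\bar d_{k-t+s},&k\ge t.\end{cases}$$

By (16), both pieces have the same state at time $t$. So $\zeta^t$ is a trajectory from the origin, with $\zeta_0^t=d_0$, that vanishes for $k\ge q$.

Let $\eta=2\ln(1/\epsilon)/t_i$, and note that $\eta\le2\lambda/t_i$. Define

$$\psi_k=\begin{cases}\epsilon,&k\le t_i/2,\\ \exp(-\eta(t_i-k)),&k\in I_i,\\ 1,&k>t_i.\end{cases}$$

The increments $\omega_t=\psi_t-\psi_{t-1}$ vanish outside $I_i$ and satisfy $0\le\omega_t\le\eta\psi_t$. The trajectory

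$$z=y+\sum_{t\in I_i}\omega_t\zeta^t$$

starts at $x$ and vanishes for $k\ge q$. It has the form

$$z_0=\epsilon y_0+(1-\epsilon)z_0^*,\qquad z_k=(1-\psi_k)z_k^*+e_k+f_k\quad(k\ge1), \tag{17}$$

where, with $t$ ranging over $I_i$,

$$e_k=-\sum_{s\in\Sigma^-}\ \sum_{k<t\le k+s}\omega_tc_{ts}\,d_{k-t+s},\qquad f_k=\sum_{t\le k}\omega_t\zeta_k^t.$$

**Step 5: size of the corrections.** Let $s\in\Sigma^-\cap I_j$. By (13), $\eta s\le4\lambda\kappa^{j-i}\le\ln2$. So $\omega_t\le2\eta\psi_k$ whenever $k<t\le k+s$. By (16), the term of $e_k$ belonging to $s$ has $[\cdot]$-norm at most

$$2\eta\psi_k\,\Lambda^{i-j}\,2\sigma s\le16\sigma\lambda(\Lambda/\kappa)^{i-j}\psi_k\le\frac{\psi_k}{2n}.$$

By (14) and (12), its $|\cdot|$-seminorm is at most

$$2\eta\psi_k\,\Lambda^{i-j}\lambda\kappa^{(j+1)/2}\le4\lambda^2\Big(\frac{\Lambda}{\sqrt\kappa}\Big)^{i-j}\psi_k\sqrt{\bar G/t_i}\le\frac{2\psi_k}{5n}\sqrt{\bar G/t_i}.$$

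There are at most $n$ such terms, and $e_k=0$ for $k\ge t_i$. Therefore

$$[e_k]\le\frac{\psi_k}2,\qquad \sum_k\frac{|e_k|^2}{\psi_k}\le\frac4{25}\bar G. \tag{18}$$

For $s\in\Sigma^+$, we have $|c_{ts}|\le1/\Lambda$ and $t_i<s\le t_n$. So (15) gives $[\zeta_k^t]\le10\sigma n^2/\Lambda=1/2$ for $k\ge t$, and

$$\sum_{k\ge t}|\zeta_k^t|^2\le17(n/\Lambda)^2\,\bar G\le\bar G/20.$$

Since $\sum_{t\le k}\omega_t\le\psi_k$, the Cauchy–Schwarz inequality yields $|f_k|^2\le\psi_k\sum_{t\le k}\omega_t|\zeta^t_k|^2$. Therefore

$$[f_k]\le\frac{\psi_k}2,\qquad \sum_k\frac{|f_k|^2}{\psi_k}\le\frac{\bar G}{20}. \tag{19}$$

**Step 6: admissibility and cost.** By (18) and (19), the point $(e_k+f_k)/\psi_k$ lies in $C$. So (17) expresses every $z_k$ as a convex combination of points of $C$, and $z$ is admissible. By convexity of $|\cdot|^2$,

$$\begin{aligned}\|z\|^2&\le\epsilon|y_0|^2+\sum_{k\ge0}(1-\psi_k)|z_k^*|^2+2\sum_k\frac{|e_k|^2+|f_k|^2}{\psi_k}\\ &\le\epsilon\big(J^*(x)+1\big)+(1-\epsilon)\big(J^*(x)-G_{t_i}\big)+\tfrac12(\epsilon+G_{t_i})\\ &\le J^*(x)+\tfrac32\epsilon.\end{aligned}$$

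Thus $\Delta_q(x)\le2\epsilon=\kappa^{n+2}/q$, which is (9). ∎

## Appendix C. Proof of the bound in Example 11

MPC applies the first control of the optimal transfer to the origin in $M=\ell+n$ steps. As $\varepsilon\to0$, its gain converges to that of the minimum energy transfer.

At $x=A^{-1}B$, we have $\Delta_1(x)\le V_1(x)\to1$. Also $J^*(x)\to0$. Indeed, the construction in Prop. 3, with $A$ in place of $D$, steers $x$ to the origin with arbitrarily small control energy. By Fatou's lemma, it remains to bound from below the control energy of the limiting closed loop.

**The limiting gain.** Write the state as $(y_k,\nabla y_k,\dots,\nabla^{n-1}y_k)$, where $\nabla y_k=y_{k+1}-y_k$, so that $u_k=\nabla^ny_k$. A transfer has minimum energy exactly when $u_k$ is a polynomial in $k$ of degree less than $n$. The polynomials

$$y_k=\binom{M+n-1-k}{n+i},\qquad 0\le i<n,$$

have such controls and have zero state at time $M$. Being linearly independent, they form a basis of the minimum energy transfers. Put

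$$c_j=\binom nj\prod_{l=0}^{j-1}\frac{n+l}{M+l}\ \ge\ \binom nj\Big(\frac nM\Big)^j.$$

For each basis element, $\nabla^{n-j}y_0=(-1)^{n-j}\binom{M+j-1}{i+j}$. So $\sum_{j=0}^nc_j\nabla^{n-j}y_0$ is a multiple of

$$\sum_{j=0}^n(-1)^j\binom nj\frac{(n+j-1)!}{(i+j)!}.$$

This sum vanishes, because the fraction is a polynomial in $j$ of degree less than $n$. The limiting feedback is therefore $u=-\sum_{j=1}^nc_j\nabla^{n-j}y$.

**Its energy.** Let $u_1,u_2,\dots$ be the closed-loop controls from the state $B$, and let $s=\sum_{k\ge1}u_k^2$. Then

$$W(z)=1+\sum_{k\ge1}u_kz^k=\Big(\sum_{j=0}^nc_j\Big(\frac z{1-z}\Big)^j\Big)^{-1}.$$

The energy $s$ is finite, by the monotonicity argument of Lemma 1. So the rational function $W$ has no poles in the closed unit disc. It has no zeros in the open disc, and hence $\ln|W|$ is the Poisson integral of its boundary values.

Choose $r\in(0,1)$ with $(1-r)/r=n^{3/2}/M$, and let $t=(1-r)/(1+r)=n^{3/2}/(2M+n^{3/2})$. The Poisson kernel satisfies $0\le tP_r\le1$. Averaging over the unit circle and using $W(0)=1$, we get

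$$-2t\ln W(r)=\int(1-tP_r)\ln|W|^2\le\int(1-tP_r)(|W|^2-1)\le s+t.$$

The bound on $c_j$ gives $-\ln W(r)\ge n\ln(1+n^{-1/2})\ge\sqrt n-\frac12$. Hence

$$s\ge2t(\sqrt n-1)=\frac{n^2-n^{3/2}}{M+n^{3/2}/2}.$$

From $x=A^{-1}B$, a first control $u$ leads to the state $(1+u)B$. The total energy is $u^2+(1+u)^2s\ge s/(1+s)$, which gives (10). ∎

## Appendix D. Construction for Example 14

We use a variant of the approximate counter of Morris (1978). Let

$$r=\lceil162p^2\ln\ell\rceil,\qquad m=r\lceil3\log_2\ell\rceil,\qquad \theta_j=2^{-\lfloor j/r\rfloor}.$$

A particle at $j\in\{0,\dots,m\}$ advances to $j+1$ with probability $\theta_j$, and otherwise stays. It disappears when it advances from $m$. Let $\Pi$ propagate its distribution, and put $\pi_t=\Pi^t\mathbf e$. Then $\Pi$ is a stability matrix that does not increase $\|\cdot\|_1$. Since $\theta_m\le\ell^{-3}$, we have $\|\pi_t\|_1\ge1-\ell^{-2}$ for $t\le\ell$.

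**The counter separates ages.** We claim that for each $1\le t<\ell$ there is a set $E_t=\{j\ge i\}$ with two properties:

- $\pi_t$ has mass at most $\ell^{-2}$ outside $E_t$;
- $\pi_s$ has mass at most $\ell^{-2}$ on $E_t$ for all $s\le(1-1/p)t$.

For $t\le r$ the motion is deterministic, and $i=t$ works. For $t>r$, let $\delta=1/(3p)$. The time $X_i$ needed to reach $i$ is a sum of independent geometric variables, with mean $\mu_i=\sum_{j<i}1/\theta_j$. Take the least $i$ with $\mu_i\ge(1-2\delta)t$. It satisfies $i\le m$, because $\mu_m\ge\ell$.

For $j<i$, we have $1/\theta_j\le\max\{1,2\mu_j/r\}\le2t/r\le\delta t$. Hence $\mu_i\le(1-\delta)t$ and $\theta_{i-1}\mu_i\ge r/3$.

Janson (2017, Theorems 2.1 and 3.1) bounds both $\mathbb P(X_i\ge c\mu_i)$ for $c\ge1$ and $\mathbb P(X_i\le c\mu_i)$ for $0<c\le1$ by

$$\exp\big(-\theta_{i-1}\mu_i(c-1-\ln c)\big),$$

where $\theta_{i-1}$ is the smallest success probability. For $c=1\pm\delta$, this is at most $\exp(-r\delta^2/9)\le\ell^{-2}$. The claim follows, since $(1+\delta)\mu_i\le t$ and $(1-\delta)\mu_i\ge(1-1/p)t$.

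**Later controls cancel the first one slowly.** Consider a feasible plan with $u_0=1-\omega$. We may assume $0\le\omega\le1$. Put $\eta_t=\sum_{s=1}^tu_s\pi_{t-s}$, so that $\nu_{t+1}=u_0\pi_t+\eta_t$. For $1\le t<\ell$, let $t'=\lfloor t/p\rfloor$ and

$$\zeta=\eta_t-\Pi^{t-t'}\eta_{t'}=\sum_{t'<s\le t}u_s\pi_{t-s}.$$

The restriction of $\zeta$ to $E_t$ has norm at most $1/\ell$. Using the state constraint, and estimating separately on $E_t$ and its complement, we get

$$1+\|\eta_{t'}\|_1\ge\|u_0\pi_t+\zeta\|_1\ge1-\omega+\|\zeta\|_1-3/\ell.$$

Therefore $\|\eta_t\|_1\le2\|\eta_{t'}\|_1+\omega+3/\ell$. Since $\eta_0=0$ and $\ell=p^k$, iteration gives

$$\|\eta_{\ell-1}\|_1\le(2^k-1)(\omega+3/\ell).$$

The terminal constraint requires $\|\eta_{\ell-1}\|_1=u_0\|\pi_{\ell-1}\|_1\ge1-\omega-3/\ell$. It follows that $\omega\ge2^{-k}-3/\ell\ge2^{-k-1}$. ∎
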